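\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{AutoDrop Revisited: A Short Convergence Proof\\ with a Moving Reference Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep networks are commonly trained by momentum SGD with a learning rate that is lowered in stages. Teng, Wang and Choromanska proposed AutoDrop, which chooses the stages automatically, and gave an explicit $O(\log T/\sqrt T)$ bound for an idealized version of it on convex problems. We give a short proof of this bound with the same constants. Instead of comparing the iterate with the minimizer, we compare it with a point between the minimizer and the point that the momentum method keeps in memory. The analysis of momentum then consists of adding two one-line inequalities. It covers SGD, heavy-ball and Nesterov momentum under every non-increasing schedule, and the drops need no separate treatment. We also close the gaps in the original argument. A one-dimensional example shows that two misprints in the original statement must be corrected and that its implicit condition on the number of stages cannot be omitted.
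\end{abstract}

\section{Introduction}
\label{sec:intro}

Momentum \citep{polyak,nesterov} and stagewise decay of the learning rate are standard tools for training deep models. The times of the decay are usually tuned by hand. AutoDrop \citep{teng,uai} replaces this tuning with a test on the angle between consecutive steps. Its main guarantee, Theorem 3 of \citet{teng}, bounds the smallest expected optimality gap among the first $T$ iterates by an explicit expression of order $\log T/\sqrt T$. It is deduced from their Theorem 2, which concerns piecewise constant learning rates.\footnote{All comparisons are with the arXiv text \citep{teng}. We have not examined the proofs in the later conference version \citep{uai}. Our Theorems 2 and 3 are numbered like their counterparts in the arXiv text.}

The original proof follows \citet{yang}. It adds a correction to the iterate, expands a squared distance, and estimates three inner products separately. One of them couples two consecutive stochastic gradients. The resulting differences of function values are then regrouped stage by stage. Each stage is asserted, without proof, to decrease the expected loss by at most $f(x_0)-f(x^*)$.

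Our proof has one inner product, no product of consecutive gradients, and no estimate of the progress within a stage. It rests on the following definition, in which $x^*$ is a minimizer, $\beta$ is the momentum parameter, and $y_t^s$ is the point stored by the momentum method (see Equation~\ref{eq:um}; for heavy-ball it is $x_{t-1}$).

\begin{definition}
\label{def:ref}
The reference point and the residual at time $t$ are
\begin{equation}
q_t=\beta y_t^s+(1-\beta)x^*,\qquad r_t=x_t-q_t.
\end{equation}
\end{definition}

The residual takes plain stochastic gradient steps, and convexity controls $f(q_t)$. The textbook proof for SGD therefore goes through with $q_t$ in place of $x^*$.

We review earlier analyses in Section~\ref{sec:rw}, give two examples in Section~\ref{sec:me}, and recall the algorithm in Section~\ref{sec:alg}. The guarantees are stated in Section~\ref{sec:theory}, and Section~\ref{sec:con} contains closing remarks. The proofs are in the Supplement, where Sections~\ref{app:lemma} and~\ref{app:main} together form the entire proof of the main theorem.

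\section{Related Work}
\label{sec:rw}

Three groups of techniques are relevant. \textit{Auxiliary-sequence methods} find a combination of iterates that moves like SGD. \citet{ghadimi} did this for deterministic momentum methods, and \citet{yang} did it for the stochastic unified method with a constant learning rate. The latter is the closest earlier work. Their sequence $x_t+p_t$ equals $x^*+r_t/(1-\beta)$, so the recursion for our residual is theirs, and the constant-rate case of our Lemma~\ref{lma:main} is their bound. The splitting into three inner products is also used in the recent analysis of \citet[Equation 4.3]{wy} for smooth objectives. \citet{tao} treat heavy-ball with constant momentum and learning rate proportional to $1/\sqrt t$, on a bounded domain.

\textit{Iterate-averaging methods} \citep{sebbouh,handbook} write heavy-ball as a moving average of an SGD-like sequence. They give short proofs with a potential made of a squared distance and a weighted optimality gap, and our potential has this form too. Their heavy-ball guarantees for smooth convex objectives use a momentum parameter that changes with time, whereas AutoDrop is analyzed with a fixed one.

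\textit{Moving-reference methods} apply the subgradient inequality at a convex combination of the minimizer and earlier iterates. This device is familiar from accelerated methods \citep{tseng}. \citet{zg} use it for the last iterate of the subgradient method, and \citet{sz} use earlier iterates as reference points for SGD.

None of these devices is new here. Our simplification comes from building both the reference point and the potential on the stored point $y_t^s$ rather than on $x_{t-1}$. The residual then never has to be taken apart. For heavy-ball the two points coincide, and our one-step inequality is a rearrangement of the known one.

\section{Motivating Example}
\label{sec:me}

Consider the heavy-ball update $x_{t+1}=x_t-\alpha_tg_t+\beta(x_t-x_{t-1})$, where $g_t$ is a subgradient at $x_t$ of a convex function with $\min f=f(0)=0$. The reference point is $\beta x_{t-1}$, and it has two properties.
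\begin{itemize}
\item[(P1)] \textbf{The residual has no momentum:} $x_{t+1}-\beta x_t=(x_t-\beta x_{t-1})-\alpha_tg_t$.
\item[(P2)] \textbf{The reference point has small loss:} $f(\beta x_{t-1})\le\beta f(x_{t-1})$.
\end{itemize}
In the usual accounting for SGD, step $t$ earns $\alpha_tf(x_t)$. By P2, the next step gives back at most $\beta\alpha_{t+1}f(x_t)$. A fraction $1-\beta$ is kept, and lowering the learning rate can only help.

Our second example shows what no guarantee can improve on.

\begin{definition}[Noisy Absolute Value Model]
Let $f(x)=G|x|$ on $\mathbb R$, with stochastic subgradients $g_t=G\,\mathrm{sign}(x_t)+\sigma\xi_t$, where $\sigma\ge0$ and the $\xi_t$ are independent uniform signs.
\end{definition}

\begin{thm}
\label{thm:floor}
In this model, the iteration $x_{t+1}=x_t-\alpha_tg_t$ with deterministic non-increasing $\alpha_t>0$ satisfies
\[
\min_{0\le t<T}\E f(x_t)\ge G\min\{|x_0|,\sigma\alpha_{T-1}\}.
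\]
\end{thm}

We use Theorem~\ref{thm:floor} only to determine how the original statement has to be read.

\section{Algorithm}
\label{sec:alg}

Fix $\beta\in[0,1)$, $s\ge0$ and $y_0^s=x_0\in\mathbb R^d$. Write $g_t=\mathcal G(x_t;\xi_t)$ for the stochastic subgradient computed from a fresh sample $\xi_t$. The Unified Momentum (UM) method of \citet{yang} is
\begin{equation}
\label{eq:um}
y_{t+1}^s=x_t-s\alpha_tg_t,\qquad x_{t+1}=x_t-\alpha_tg_t+\beta(y_{t+1}^s-y_t^s).
\end{equation}
The choices $s=0$, $s=1$ and $s=1/(1-\beta)$ give heavy-ball, Nesterov's method and SGD.

The guarantee of \citet{teng} concerns their Algorithm 2, called \textit{AutoDrop (approximate)}. It replaces the measured angular velocity with the model
\begin{equation}
v_\alpha(t)=\frac\pi2(1+\epsilon\alpha)\Big(1-\frac1{1+\gamma\alpha t}\Big),\qquad\epsilon,\gamma>0.
\end{equation}
Given rates $\hat\alpha_0,\dots,\hat\alpha_{n-1}$ and a threshold $\tau_0>0$, it starts with stage $i=0$ and clock $c=0$, and repeats the following steps while $i<n$.
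\begin{enumerate}
\item Make one UM step with learning rate $\hat\alpha_i$.
\item If $v'_{\hat\alpha_i}(c)\le\min\{\tau_0,\gamma\hat\alpha_i/2\}$, increase $i$ by one and reset $c$ to $0$.
\item Increase $c$ by one.
\end{enumerate}
Let $k_i$ be the number of steps in stage $i$, and let $T=\sum_{i<n}k_i$. The schedule is deterministic.

\section{Theory}
\label{sec:theory}

Throughout this section, $f:\mathbb R^d\to\mathbb R$ is convex, has a minimizer $x^*$, and has all its subgradients bounded in norm by $G$. For every $x$ we assume
\begin{equation}
\label{eq:noise}
\E\,\mathcal G(x;\xi)\in\partial f(x),\qquad\E\norm{\mathcal G(x;\xi)-\E\,\mathcal G(x;\xi)}^2\le\delta^2.
\end{equation}
We write $e_t=\E[f(x_t)-f(x^*)]$ and
\[
m=\min_{0\le t<T}e_t,\qquad D=\norm{x_0-x^*},\qquad M^2=G^2+\delta^2,\qquad C=(2s\beta+1)M^2.
\]

\subsection{Unified convergence analysis with a non-increasing learning rate}

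All the dependence on momentum is contained in one inequality.

\begin{lma}
\label{lma:main}
For deterministic learning rates $\alpha_0\ge\dots\ge\alpha_{T-1}>0$, UM satisfies
\begin{equation}
\label{eq:main}
2(1-\beta)\sum_{t<T}\alpha_te_t\le2\beta\alpha_0e_0+(1-\beta)^2D^2+C\sum_{t<T}\alpha_t^2.
\end{equation}
\end{lma}

A schedule thus enters only through $\alpha_0$, $\sum\alpha_t$ and $\sum\alpha_t^2$. For piecewise constant schedules we have the following.

\begin{thm}
\label{thm:stages}
Let $\hat\alpha_{-1}\ge\hat\alpha_0\ge\dots\ge\hat\alpha_{n-1}>0$, positive integers $k_i$, and constants $\kappa_1,\kappa_2>0$ satisfy
\[
\hat\alpha_i\le(i+2)^{-1},\qquad k_i\hat\alpha_i\ge\kappa_1,\qquad k_i\hat\alpha_i\hat\alpha_{i-1}\le\kappa_2(i+1)^{-1}\qquad(0\le i<n).
\]
Run UM with rate $\hat\alpha_i$ for $k_i$ steps, for $i=0,\dots,n-1$ in turn. Then, for every $n\ge1$,
\begin{equation}
\label{eq:stages}
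m\le\frac{\beta e_0}{2\kappa_1(1-\beta)n}+\frac{(1-\beta)D^2}{2\kappa_1n}+\frac{C\kappa_2(1+\log n)}{2(1-\beta)\kappa_1n}.
\end{equation}
For $n\ge n_0(\beta,s,\kappa_1,\kappa_2)$, the factor $1+\log n$ can be replaced by $\log n$.
\end{thm}

This implies Theorem 2 of \citet{teng}, which is stated for $n\gg1$ and has $\log(n+1)-\log2$ in the first term where we have $1/2$. Inequality~(\ref{eq:stages}) is immediate from Lemma~\ref{lma:main}. The original proof reaches $\log n$ by equating it with the larger quantity $\sum_{j\le n}1/j$. Justifying that constant takes an additional argument, given in Section~\ref{app:const}. The main theorem does not depend on it.

\subsection{Convergence analysis of AutoDrop}

\begin{thm}
\label{thm:main}
Run AutoDrop (approximate) with $\hat\alpha_i=(i+2)^{-1}$, $\epsilon\in(0,\frac1{3\hat\alpha_0})$, $\gamma>0$ and $\tau_0\in(0,2)$. Put
\[
\kappa_1=\frac{\sqrt\pi-1}\gamma,\qquad\kappa_2=\frac1\gamma\sqrt{\frac{2\pi}{3\tau_0}},\qquad K=2+\frac\epsilon\gamma+\frac1{2\tau_0},
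\]
so that $\kappa_1<1/\gamma<\kappa_2$. For every $n\ge1$,
\begin{equation}
\label{eq:alln}
m\le\frac{\beta e_0+(1-\beta)^2D^2+C\,[\kappa_1\log(n+1)+K]}{2(1-\beta)\kappa_1n}=O\big(\log T/\sqrt T\big).
\end{equation}
Suppose further that either (a) $\log(n+1)\ge K/(\kappa_2-\kappa_1)$, or (b) $k_i\hat\alpha_i\le\kappa_2$ for all $i<n$. Then, whenever the denominators are positive,
\begin{equation}
\label{eq:printed}
m\le\frac{\beta e_0\big[\log\big(\sqrt{2T/\kappa_1}+1\big)-\log2\big]}{\kappa_1(1-\beta)\big[\sqrt{2T/\kappa_2}-3\big]}
+\frac{(1-\beta)D^2}{2\kappa_1\big[\sqrt{2T/\kappa_2}-3\big]}
+\frac{C\kappa_2\log\sqrt{2T/\kappa_1}}{2(1-\beta)\kappa_1\big[\sqrt{2T/\kappa_2}-3\big]}.
\end{equation}
\end{thm}

Inequality~(\ref{eq:printed}) is exactly the bound in Theorem 3 of \citet{teng}. Our hypotheses differ from the printed ones in three places. In each we follow the original proof, and in each the printed statement is false without the change (Section~\ref{app:ex}).
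\begin{itemize}
\item[i)] The printed rates are $(i+1)^{-2/3}$, but the proof uses $(i+2)^{-1}$. For the printed rates we show that the worst-case order is exactly $T^{-2/5}$.
\item[ii)] The square on the norm in (\ref{eq:noise}) is missing from the printed statements. It is used in their proofs and appears in \citet{yang}.
\item[iii)] The original proof invokes results stated for $n\gg1$. Condition (a) makes this explicit, for all admissible parameters. That proof also claims (b), which can fail for large $\gamma$. Whenever (b) does hold, for instance if $\gamma\le1$ and $\tau_0\le1/2$, we do not need (a).
\end{itemize}

\section{Conclusions}
\label{sec:con}

Measured from a suitable moving point, unified momentum is plain SGD, and the loss at that point is paid for by a fraction $\beta$ of the previous step's progress. This gives the convergence bound for AutoDrop, with its original constants, from one telescoping sum and one estimate of the stage lengths. Like the original guarantee, ours concerns the modeled angular velocity. It does not cover the practical algorithm, whose drops depend on measured angles.

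\newpage
\appendix
\begin{center}
{\Large AutoDrop Revisited (Supplementary Material)}
\end{center}

\section{Proof for Theorem~\ref{thm:floor}}

\begin{proof}
Given the past, $x_{t+1}$ is equally likely to be $z+\sigma\alpha_t$ or $z-\sigma\alpha_t$, for some $z$. By the triangle inequality, $\E|x_{t+1}|\ge\sigma\alpha_t\ge\sigma\alpha_{T-1}$. The remaining iterate has $f(x_0)=G|x_0|$.
\end{proof}

\section{Proof for Lemma~\ref{lma:main}}
\label{app:lemma}

\begin{proof}
Translate so that $x^*=0$ and $f(0)=0$, and set $\alpha_T=\alpha_{T-1}$. The function $f$ is nonnegative and $G$-Lipschitz, and $\E\norm{g_t}^2\le M^2$. In particular, all expectations below are finite.

By (\ref{eq:um}), the residual $r_t=x_t-\beta y_t^s$ satisfies $r_{t+1}=r_t-\alpha_tg_t$. The points $x_t$ and $y_t^s$ are fixed before $\xi_t$ is drawn, so the subgradient inequality and convexity give
\begin{equation}
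\label{eq:sub}
\E\langle g_t,r_t\rangle\ge\E[f(x_t)-f(\beta y_t^s)]\ge e_t-\beta\,\E f(y_t^s).
\end{equation}
Let $P_t=\E\norm{r_t}^2+2\beta\alpha_t\E f(y_t^s)\ge0$. Then
\begin{align}
\E\norm{r_{t+1}}^2&\le P_t-2\alpha_te_t+\alpha_t^2M^2,\label{eq:one}\\
2\beta\alpha_{t+1}\E f(y_{t+1}^s)&\le2\beta\alpha_t\,(e_t+s\alpha_tM^2).\label{eq:two}
\end{align}
The first line expands $\norm{r_t-\alpha_tg_t}^2$ and uses (\ref{eq:sub}). The second uses $\alpha_{t+1}\le\alpha_t$ and $0\le f(y_{t+1}^s)\le f(x_t)+Gs\alpha_t\norm{g_t}$. Their sum is
\begin{equation}
\label{eq:step}
P_{t+1}\le P_t-2(1-\beta)\alpha_te_t+C\alpha_t^2.
\end{equation}
Summing over $t<T$ proves the lemma, because $P_0=(1-\beta)^2D^2+2\beta\alpha_0e_0$.
\end{proof}

\section{Proof for Theorem~\ref{thm:stages}}

\begin{proof}
The hypotheses give $\alpha_0\le1/2$ and
\begin{equation}
\label{eq:sums}
\sum_{t<T}\alpha_t=\sum_{i<n}k_i\hat\alpha_i\ge\kappa_1n,\qquad
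\sum_{t<T}\alpha_t^2\le\sum_{i<n}\frac{\kappa_2}{i+1}\le\kappa_2(1+\log n).
\end{equation}
Lemma~\ref{lma:main} and $e_t\ge m$ now yield (\ref{eq:stages}). The final sentence of the theorem is proved in Section~\ref{app:const}.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $a=\hat\alpha_i$. Since $v_a'(c)=\frac{\pi(1+\epsilon a)\gamma a}{2(1+\gamma ac)^2}$, stage $i$ ends as soon as the clock is at least $\theta_i$, where
\begin{equation}
\label{eq:theta}
1+\gamma a\theta_i=\sqrt{\pi(1+\epsilon a)\max\{1,\gamma a/(2\tau_0)\}}.
\end{equation}
The right side is at least $\sqrt\pi$. It is at most $\sqrt\pi+\epsilon a+\gamma a/(2\tau_0)$, by $\max\{1,z\}\le1+z$, the AM--GM inequality and $\sqrt\pi<2$. The clock starts a stage at $0$ or $1$, so $\theta_i\le k_i\le\theta_i+2$. Hence, for any positive rates,
\begin{equation}
\label{eq:gap}
\kappa_1/\hat\alpha_i\le k_i\le\kappa_1/\hat\alpha_i+K.
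\end{equation}
For $\hat\alpha_i=(i+2)^{-1}$ we have $\sum_{i<n}\hat\alpha_i\le\log(n+1)$ and $\sum_{i<n}\hat\alpha_i^2\le1$. Thus (\ref{eq:gap}) gives
\[
\sum_{t<T}\alpha_t\ge\kappa_1n,\qquad
\sum_{t<T}\alpha_t^2\le\kappa_1\log(n+1)+K,\qquad
0\le2T-\kappa_1n(n+3)\le2Kn,
\]
and Lemma~\ref{lma:main} proves (\ref{eq:alln}).

Under either (a) or (b),
\[
\sum_{t<T}\alpha_t^2\le\kappa_2\log(n+1),\qquad2T\le\kappa_2n(n+3).
\]
For (a) this follows from the preceding display and $2\log(n+1)\le n+3$. For (b) it follows by summing over the stages. Consequently
\[
\sqrt{2T/\kappa_2}-3\le n,\qquad n+1\le\sqrt{2T/\kappa_1}.
\]
If the denominators in (\ref{eq:printed}) are positive, then $\sqrt{2T/\kappa_1}>3$, and so
\[
\alpha_0=\tfrac12<\log\big(\sqrt{2T/\kappa_1}+1\big)-\log2.
\]
Substituting these bounds on $\alpha_0$, $\sum\alpha_t$ and $\sum\alpha_t^2$ into Lemma~\ref{lma:main} gives (\ref{eq:printed}).
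\end{proof}

\section{Additional Results}

\subsection{The hypotheses of Theorem~\ref{thm:main}}
\label{app:ex}

We first check that (b) holds when $\gamma\le1$ and $\tau_0\le1/2$. In this case $2\gamma a\le1$, $1+\epsilon a\le4/3$, and the maximum in (\ref{eq:theta}) is at most $1/(2\tau_0)$. Therefore $\gamma ak_i\le1+\gamma a\theta_i\le\gamma\kappa_2$.

Next we show that each of the three changes listed after Theorem~\ref{thm:main} is needed. We use the noisy absolute value model with $\beta=0$, apply Theorem~\ref{thm:floor}, and let $n\to\infty$.
\begin{itemize}
\item[i)] Let $\hat\alpha_i=(i+1)^{-2/3}$. By (\ref{eq:gap}), $T=\Theta(n^{5/3})$. With $G=\sigma=\delta=x_0=1$ we get $m\ge n^{-2/3}=\Theta(T^{-2/5})$, which is not $O(\log T/\sqrt T)$. Conversely, (\ref{eq:gap}) gives $\sum\alpha_t\ge\kappa_1n$ and $\sum\alpha_t^2=O(n^{1/3})$. So Lemma~\ref{lma:main} gives $m=O(T^{-2/5})$ for every admissible problem and all $\beta$ and $s$.

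\item[ii)] Let $\hat\alpha_i=(i+2)^{-1}$, and assume only $\E\norm{\mathcal G-\E\,\mathcal G}\le\delta^2$. This allows $G=\delta=x_0=n+1$ and $\sigma=\delta^2$. Then $m\ge(n+1)^2$, while the right side of (\ref{eq:printed}) is $O(n\log n)$.

\item[iii)] Let $\hat\alpha_i=(i+2)^{-1}$, $\gamma=n^2$, $\tau_0=1$, $\epsilon=1/2$, $G=\sigma=\delta=1$ and $x_0=1/n$. Then $\kappa_1,\kappa_2=\Theta(n^{-2})$, and $T=\Theta(n)$ by (\ref{eq:gap}) and $k_i\ge1$. The denominators in (\ref{eq:printed}) are positive and its right side is $O(n^{-3/2}\log n)$, but $m\ge1/(n+1)$. Thus (\ref{eq:printed}) needs a lower bound on $n$ that depends on the parameters.
\end{itemize}

\subsection{Replacing $1+\log n$ by $\log n$ in Theorem~\ref{thm:stages}}
\label{app:const}

We restart the proof of Lemma~\ref{lma:main} at a good iterate, after moving the reference point halfway towards it. This is in the spirit of \citet{sz} and \citet{zg}.

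\begin{proof}
Keep the notation of Section~\ref{app:lemma}. If $M=0$, then $f$ is constant. Otherwise we may assume $M=1$, by dividing points and gradients by $M$ and function values by $M^2$. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $n\to\infty$ and depend only on $\beta,s,\kappa_1,\kappa_2$.

Put $L=2(1-\beta)\kappa_1nm$. It suffices to show that $L\le P_0+C\kappa_2\log n$ for large $n$, so suppose the opposite. Then $L>\kappa_2\log n$, whence $1=o(L)$ and $1/n=o(m)$. By (\ref{eq:step}) and (\ref{eq:sums}),
\[
P_t\le L+O(1)\quad(t\le T),\qquad\sum_{t<T}\alpha_t(e_t-m)=O(1).
\]
The terms of this sum are nonnegative, and the stages with $n/10\le i\le n/5$ have total weight at least $\kappa_1(n/10-1)$. Some time $u$ in one of these stages therefore has $e_u\le m+O(1/n)$.

Let $d_t=x_t-y_t^s$. By (\ref{eq:um}), $d_0=0$ and $d_{t+1}=\beta d_t+((1-\beta)s-1)\alpha_tg_t$. For $1\le j\le u$ we have $\alpha_{u-j}\le20j/n$. Indeed, this is trivial if $j>n/20$, and otherwise time $u-j$ lies in a stage of index at least $n/20$. Hence
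\[
\E\norm{d_u}\le O(1/n)\sum_{j\ge1}j\beta^{j-1}=O(1/n).
\]
Set $w=\frac{r_u}{2(1-\beta)}=\frac12\big(x_u+\frac\beta{1-\beta}d_u\big)$. Convexity and the Lipschitz bound give
\[
\E f(w)\le(\tfrac12+o(1))\,m,\qquad\E f(y_u^s)\le(1+o(1))\,m.
\]

For $t\ge u$, repeat (\ref{eq:sub})--(\ref{eq:step}) with the residual $r_t-r_u/2=x_t-(\beta y_t^s+(1-\beta)w)$. This is allowed because $w$ is fixed before $\xi_u$ is drawn. The right side of (\ref{eq:sub}) acquires the term $-(1-\beta)\E f(w)$, and summation yields
\[
2(1-\beta)\sum_{t=u}^{T-1}\alpha_t\big(e_t-\E f(w)\big)
\le\tfrac14\E\norm{r_u}^2+2\beta\alpha_u\E f(y_u^s)+C\sum_{t=u}^{T-1}\alpha_t^2.
\]
Here $\sum_{t\ge u}\alpha_t\ge\kappa_1(4n/5-1)$, so the left side is at least $(\frac25-o(1))L$. Also $\E\norm{r_u}^2\le P_u$, $\alpha_u\le10/n$ and $\sum_{t\ge u}\alpha_t^2\le10\kappa_2$, so the right side is at most $(\frac14+o(1))L$. This is a contradiction for large $n$.
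\end{proof}

\end{document}
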